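# A Single Informed Agent with a Small Fixed Pull Leads Arbitrarily Large Lattice Flocks

Claude

*Autonomous unpublished manuscript*

**Abstract**— This paper studies $N$ point-mass agents, in the plane or in space, coupled by short-range attractive/repulsive and alignment forces, when only one agent knows the desired velocity. With bounded potentials, the usual energy argument keeps such a group together only for velocity changes of order $N^{-1/2}$. We remove the dependence on $N$ for large groups that start at, or within a small total energy of, a triangular or face-centered cubic lattice formation of fixed shape. Suppose that the pull of the informed agent, that is, its (bounded) gain times the velocity change, is below a constant independent of $N$. Then all interagent distances stay close to their lattice values forever, no link is lost, no collision occurs, and all velocities converge to the desired one. The informed agent may be anywhere, and the masses and alignment weights may vary between fixed positive bounds. Up to an error that vanishes as $N\to\infty$, the velocity of the center of mass relaxes exponentially at the rate gain/total mass. For a fixed velocity change this takes a time of order $N$, which is optimal among all single-agent laws that preserve the formation. Conversely, a pull above another constant distorts every sufficiently large formation beyond a fixed tolerance. A compact cluster of informed agents can do the same in a task that any one of its members would perform safely.

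## 1 Introduction

A few individuals often determine where a large flock, school or herd goes. The same economy is attractive for teams of vehicles, where one would like to send a mission to one member and let local interactions do the rest. The rules of Reynolds [2] were turned into provably stable control laws, combining pair potentials with velocity alignment, by Tanner *et al.* [3] and Olfati-Saber [4].

Wang *et al.* [1] studied such laws for agents with different masses, a fixed neighboring graph and radially unbounded potentials. They showed that one informed agent brings the whole group to the desired velocity, and they suggested that large populations could be steered in this way. They also noted that the convergence rate of the center of mass (CoM) is difficult to estimate as soon as some agent is uninformed [1, Remarks 8 and 9].

With a finite sensing range, however, the informed agent may simply leave the others behind. Su *et al.* [5] proved that an uninformed agent reaches the desired velocity *provided* that the informed agents keep influencing it, and their simulations show that a small informed group can carry most of the flock. In a different model, Couzin *et al.* [6] found numerically that the informed fraction needed decreases with the size of the group. Turley and Turner [7] observed fragmentation when the informed agents insist too strongly.

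The standard way to exclude fragmentation is to show that the total energy is too small to break one link. For a velocity change $\Delta$ this energy is of order $N\Delta^2$. One therefore needs $\Delta=O(N^{-1/2})$, or potentials that blow up at the sensing radius [8], or a potential barrier chosen above the initial energy [9]. Scaling laws for large lattice formations are known for linear, displacement-based models [10], [11], in which links cannot break and the formation cannot rotate freely. We know of no size-independent guarantee for the nonlinear law with one informed agent.

In this paper, we give such a guarantee in two and three dimensions. We consider large lattice formations of a fixed shape, with a common pair potential and a small total initial perturbation. We prove that a pull below a size-independent threshold leads the entire group without changing its neighboring graph. We also obtain an explicit law for the motion of the CoM. Finally, we show that the threshold and the convergence time both have the optimal order in $N$.

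The proof views the group as an elastic body towed at one point. There are two difficulties, both most severe in the plane. The body may swing through large angles, and even after the rigid motion is removed, the deformation energy produced by a pull $\varepsilon$ is bounded only by a multiple of $\varepsilon^2\ln N$. We must show that this energy never concentrates on a few links. To do so, we bound it by $C\varepsilon^2\ln t$ at time $t$. We then prove a higher-order estimate that loses only the exponential of the energy, which is a small power of $t$, and gains a factor $1/t$.

Several classical tools enter: the moving frame of Eckart [12], the translation method of Savaré [13], relative energies [14], and cross terms of Matsumura–Nishida type [15]. The final step follows the uniform Gronwall argument for the planar Navier–Stokes equations [16].

Section 2 formulates the problem. Section 3 treats stability, the motion of the CoM and the convergence rate. Section 4 discusses other choices of gains and informed agents, and Section 5 concludes. Standard lattice inequalities are collected in the Appendix.

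## 2 Problem Formulation

Let $n\in\{2,3\}$. The agents obey

$$\dot x^i=v^i,\qquad m_i\dot v^i=u^i,\qquad i=1,\dots,N,\tag{1}$$

with $x^i,v^i\in\mathbb R^n$. Writing $x^{ij}=x^i-x^j$, we take the control law

$$u^i=-\sum_{j\in\mathcal N_i}w_{ij}(v^i-v^j)-\sum_{j\in\mathcal N_i}\nabla_{x^i}V(|x^{ij}|)-h_i(v^i-v^0).\tag{2}$$

Here $v^0$ is the desired velocity and $h_i\ge0$. Agent $i$ is *informed* if $h_i>0$. The law of [1] has $h_i=m_i$ for the informed agents. The masses and the weights $w_{ij}=w_{ji}$ are arbitrary numbers in $[\Lambda^{-1},\Lambda]$. We put $M=\sum m_i$ and $h=\sum h_i$, and we denote the position and velocity of the CoM by $x^*$ and $v^*$.

**Definition 1** (Lattice formation): Tile the plane by unit equilateral triangles, or space by regular unit tetrahedra and octahedra, with a vertex at the origin. The vertices form the triangular or the face-centered cubic lattice. Fix a bounded connected Lipschitz domain $D$ whose closure is a union of cells. For a positive integer $L$, the formation $y=(y^1,\dots,y^N)$ consists of the lattice points of $L\overline D$. A *link* is a pair of these points at distance $1$.

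Thus $N$ is of order $L^n$, and unlinked points are at distance at least $\sqrt2$. We translate the formation so that $\sum m_iy^i=0$.

**Definition 2** (Potential function): The function $V$ is of class $C^3$ near $1$, with $V(1)=V'(1)=0$ and $V''(1)>0$. The total potential is $U(x)=\sum_{\text{links}}V(|x^{ij}|)$.

Nothing is required away from $1$. Bounded potentials of finite range are allowed. So is, up to an additive constant, the potential $5\ln r^2+5/r^2$ used in [1].

**Definition 3** (Intact formation): A configuration $x$ is *$\eta$-intact* if

$$(1-\eta)|y^{ij}|\le|x^{ij}|\le(1+\eta)|y^{ij}|\quad\text{for all pairs }i,j.$$

The set $\mathcal N_i$ may be either the fixed set of agents linked to $i$, or the set $\{j\ne i:|x^{ij}|<r_s\}$ for a sensing radius $r_s\in(1,\sqrt2)$. We fix a tolerance $\delta_0>0$, independent of $L$, so small that the two rules agree on $\delta_0$-intact configurations, that $V$ is $C^3$ on $[1-\delta_0,1+\delta_0]$, and that (A4) in the Appendix holds. We only follow solutions while they are $\delta_0$-intact, so we may compute with the fixed graph.

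Let $\Delta=|v^0-v^*(0)|$. We call $h\Delta$ the *pull*. Our smallness assumption is

$$h\Delta\le\varepsilon,\qquad \sum_{\text{links}}|x^{ij}(0)-y^{ij}|^2+\sum_im_i|v^i(0)-v^*(0)|^2\le\varepsilon^2,\qquad L^{-1}\le\varepsilon.\tag{3}$$

The middle condition holds trivially if the group starts in formation with a common velocity.

Constants $c,C>0$ depend only on $D,V,\Lambda,r_s$. We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ for $a\lesssim b\lesssim a$. Throughout, $L$ is larger than such a constant.

## 3 Main Results

In this section $0<h\le\Lambda$. This includes the case of one informed agent at an arbitrary place.

A *field* is an array $\varphi=(\varphi^1,\dots,\varphi^N)$ of vectors in $\mathbb R^n$. Orient parallel links in the same way. For a link $e=(i,j)$ put $\varphi_e=\varphi^i-\varphi^j$, and let $\|\nabla\varphi\|_p$ be the $\ell^p$ norm of $(\varphi_e)$. In particular $\|\nabla\varphi\|_\infty\le\|\nabla\varphi\|_3\le\|\nabla\varphi\|_2$. Define

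$$\langle\varphi,\psi\rangle=\sum_im_i\varphi^i\cdot\psi^i,\qquad \mathcal B(\varphi,\psi)=\sum_ew_e\varphi_e\cdot\psi_e+\sum_ih_i\varphi^i\cdot\psi^i,$$

with corresponding norms $\|\varphi\|$ and $|\varphi|_B$. Set

$$[\varphi]=\|\varphi\|_\infty+\|\nabla\varphi\|_2,\qquad \ell=\sqrt{\ln L}.$$

The *rigid* fields are those of the form $\varphi^i=a+Sy^i$ with $a\in\mathbb R^n$ and $S$ skew-symmetric. Let $\mathcal U$ be their orthogonal complement for $\langle\cdot,\cdot\rangle$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. For $b\in\mathcal U$ put

$$\|b\|_*=\sup\{\langle b,\varphi\rangle:\ \varphi\in\mathcal U,\ [\varphi]\le1\}.$$

By the Appendix, every field satisfies, for $2\le\rho\le2L$,

$$\|\varphi\|_\infty\lesssim\sqrt{\ln\rho}\,\|\nabla\varphi\|_2+\rho^{-1}\|\varphi\|,\qquad \|\varphi\|_\infty\lesssim\rho^{1/3}\|\nabla\varphi\|_3+\rho^{-1}\|\varphi\|,\tag{4}$$

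and every $\varphi\in\mathcal U$ satisfies

$$L^{-1}\|\varphi\|\lesssim\|\nabla\varphi\|_2\lesssim|\varphi|_B\lesssim[\varphi]\lesssim\min\{\|\varphi\|,\ \ell\|\nabla\varphi\|_2\}.\tag{5}$$

Define $G(z)\in\mathcal U$ and symmetric operators $A(z),B$ on $\mathcal U$ by

$$\langle G(z),\psi\rangle=DU(y+z)[\psi],\quad\langle A(z)\varphi,\psi\rangle=D^2U(y+z)[\varphi,\psi],\quad\langle B\varphi,\psi\rangle=\mathcal B(\varphi,\psi).$$

By (5), $\|b\|\lesssim\|b\|_*$ and $\|B\varphi\|_*\lesssim|\varphi|_B$. When $\|\nabla z\|_\infty\le\delta_0$, Hölder's inequality gives

$$|D^3U(y+z)[\varphi_1,\varphi_2,\varphi_3]|\lesssim\|\nabla\varphi_1\|_3\|\nabla\varphi_2\|_3\|\nabla\varphi_3\|_3.\tag{6}$$

### 3.1 Stability Analysis

We begin with a lemma on the static response of the formation.

**Lemma 1**: There is a constant $\delta>0$ with the following property. Let $\mathcal K=\{z\in\mathcal U:\|\nabla z\|_3\le\delta\}$, and let $\tilde A$ be any average of operators $A(z)$ with $z\in\mathcal K$. Then, for $\varphi,b,k\in\mathcal U$:

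*i)* $\langle\tilde A\varphi,\varphi\rangle\simeq\|\nabla\varphi\|_2^2$ and $\|\tilde A\varphi\|\lesssim\|\nabla\varphi\|_2\lesssim L\|\tilde A\varphi\|$;

*ii)* if $\tilde A\varphi=b+k$, then $\|\nabla\varphi\|_3\lesssim\|b\|_*+\|k\|^{1/3}\|\nabla\varphi\|_2^{2/3}$;

*iii)* $\|\nabla\varphi\|_3+\ell^{-1}\|\nabla\varphi\|_2+L^{-1}\|\varphi\|\lesssim\|\tilde A\varphi\|_*$;

*iv)* if $\|b\|_*\le c$, then $G(s)=b$ has a unique solution $s\in\mathcal K$, which is a $C^2$ function of $b$.

Note that $G(0)=0$, and that $G(z)-G(s)=\tilde A(z-s)$ for such an average whenever $z,s\in\mathcal K$.

**Proof**: We first treat $A_0=A(0)$. Its quadratic form $Q(\varphi)=V''(1)\sum_e(y_e\cdot\varphi_e)^2$ is defined on all fields and vanishes on rigid ones. Statement *i)* follows from (A3) and (5).

*Translations.* Since $D$ is Lipschitz, $\overline D$ is covered by finitely many balls with the following property. If the ball has radius $r$, there is an open convex cone such that every vector of the cone shorter than $r$ translates the part of $\overline D$ in the fourfold ball into $\overline D$.

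Fix one ball, and let $W_j$ be its concentric $j$-fold enlargement, dilated by $L$ together with $D$. Choose a cutoff $0\le\chi\le1$ with Lipschitz constant $C/L$, equal to $1$ on $W_2$ and to $0$ outside $W_3$. For a lattice vector $\gamma$ in the cone with $|\gamma|\le cL$, put

$$d=\varphi(\cdot+\gamma)-\varphi,\qquad\psi=\chi d.$$

Integrating the interpolant of $\varphi$ along segments shows that the $\ell^2$ norm of $d$, over the sites in $W_3$ and their neighbors, is $\lesssim|\gamma|\|\nabla\varphi\|_2$. For $e=(i,j)$ we have

$$(\varphi+\psi)_e=(1-\chi_i)\varphi_e+\chi_i\varphi_{e+\gamma}+(\chi_i-\chi_j)d^j.$$

The last term has $\ell^2$ norm $\lesssim|\gamma|L^{-1}\|\nabla\varphi\|_2$. We apply convexity of the square to the first two terms. Where $\chi_i>0$, the map $e\mapsto e+\gamma$ sends links injectively to links, preserves $y_e$, and changes $\chi_i$ by $O(|\gamma|/L)$. Hence

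$$Q(\varphi+\psi)\le Q(\varphi)+C|\gamma|L^{-1}\|\nabla\varphi\|_2^2.$$

Now $Q(\psi)=Q(\varphi+\psi)-Q(\varphi)-2\langle A_0\varphi,\psi\rangle$, and $L^{-1}\|\nabla\varphi\|_2\lesssim\|A_0\varphi\|$. Thus (A3) gives

$$\sum_{e\subset W_2}|\varphi_{e+\gamma}-\varphi_e|^2\lesssim Q(\psi)+L^{-2}\|\psi\|^2\lesssim|\gamma|\,\|\nabla\varphi\|_2\|A_0\varphi\|.\tag{7}$$

*Averaging.* Fix linearly independent lattice vectors $\gamma_1,\dots,\gamma_n$ in the cone. For a power of two $1\le\rho\le cL$, let $T_\rho$ average a function of the links over the $\rho^n$ translations $\sum k_a\gamma_a$ with integers $0\le k_a<\rho$. We evaluate the result on links starting in $W_1$.

The operator $T_\rho$ has norm at most $1$ from $\ell^2$ to $\ell^2$, and at most $\rho^{-n/2}$ from $\ell^2$ to $\ell^\infty$. Its norm from $\ell^2$ to $\ell^3$ is therefore at most $\rho^{-1/3}$. Moreover, $T_1$ is the identity, and $(T_{2\rho}-T_\rho)\nabla\varphi$ is an average of images under $T_\rho$ of differences as in (7), with $|\gamma|\lesssim\rho$. Telescoping and summing over the balls, we get

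$$\|\nabla\varphi\|_3\lesssim\rho^{-1/3}\|\nabla\varphi\|_2+\rho^{1/6}\big(\|\nabla\varphi\|_2\|A_0\varphi\|\big)^{1/2}.$$

By *i)* we may take $\rho\simeq\|\nabla\varphi\|_2/\|A_0\varphi\|$, which yields

$$\|\nabla\varphi\|_3\lesssim\|A_0\varphi\|^{1/3}\|\nabla\varphi\|_2^{2/3}.\tag{8}$$

*Spectral decomposition.* The spectrum of $A_0^{1/2}$ lies in $[c/L,C]$. For dyadic $\lambda$, let $P_\lambda$ be its spectral projection onto $(\lambda/2,\lambda]$. If $\psi=P_\lambda\psi$, then $\|\nabla\psi\|_2\simeq\lambda\|\psi\|$, and (8) gives $\|\nabla\psi\|_3\lesssim\lambda^{4/3}\|\psi\|$. The second inequality in (4), with $\rho\simeq1/\lambda$, then gives $[\psi]\lesssim\lambda\|\psi\|$. By duality, $\|P_\lambda b\|\lesssim\lambda\|b\|_*$. So $A_0\varphi=b+k$ implies

$$\|P_\lambda\varphi\|\lesssim\lambda^{-1}\Big(\|b\|_*+\min\{\|\nabla\varphi\|_2,\ \lambda^{-1}\|k\|\}\Big).$$

Multiplying by $\lambda^{4/3}$ and summing proves *ii)*. Summing directly, with $k=0$, gives $\|\varphi\|\lesssim L\|A_0\varphi\|_*$. The remaining part of *iii)* follows from $\|\nabla\varphi\|_2^2\lesssim\|A_0\varphi\|_*[\varphi]$ and (5).

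*Perturbation.* By (6), $|\langle(\tilde A-A_0)\varphi,\psi\rangle|\lesssim\delta\|\nabla\varphi\|_3\|\nabla\psi\|_3$. In particular,

$$\|(\tilde A-A_0)\varphi\|_*\lesssim\delta\|\nabla\varphi\|_3.$$

For small $\delta$ these terms can be absorbed, and *i)*–*iii)* follow for $\tilde A$. The same bound shows that, for small $\|b\|_*$, the map $s\mapsto s+A_0^{-1}(b-G(s))$ is a contraction of $\mathcal K$ in the norm $\|\nabla\cdot\|_3$. Its fixed point is interior by *iii)*, and the inverse function theorem gives *iv)*. $\square$

**Theorem 1**: There are constants $\varepsilon_0,C>0$, independent of $N$ and with $C\varepsilon_0<\delta_0$, such that the following holds. If $0<h\le\Lambda$ and (3) holds with $\varepsilon\le\varepsilon_0$, then the solution of (1), (2) exists and is $C\varepsilon$-intact for all $t\ge0$. In particular, the neighboring graph never changes and no two agents collide. Moreover, $v^i(t)\to v^0$ and $|x^{ij}(t)|\to|y^{ij}|$ for all $i,j$.

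We deduce this from a theorem on an error system, written in a frame that moves and turns with the group.

Let $K=\sum m_i(x^i-x^*)(y^i)^T$ and $K_0=\sum m_iy^i(y^i)^T$. The eigenvalues of $K_0$ are $\simeq L^{n+2}$. While $\det K>0$, let $R\in SO(n)$ be the orthogonal factor in the polar decomposition of $K$, and define $z$ by

$$x^i=x^*+R(y^i+z^i).$$

Then $\sum m_iz^i=0$, and $\sum m_iz^i(y^i)^T=R^TK-K_0$ is symmetric. Hence $z\in\mathcal U$. We decrease $\delta$ if necessary. Since $\|z\|\lesssim L^{1+n/2}\|\nabla z\|_\infty$, the matrix $K$ cannot degenerate while $z\in\mathcal K$.

Put $q=\dot z$, $\Omega=R^T\dot R$, $\xi=R^T(v^0-v^*)$ and $\nu=R^T(v-v^*)$. For $z\in\mathcal K$ we have $q\perp\Omega y$ and $\|\Omega z\|\le\frac12\|\Omega y\|$. Therefore

$$\nu=\Omega(y+z)+q,\qquad L^{1+n/2}|\Omega|+\|q\|\lesssim\|\nu\|.\tag{9}$$

At $t=0$, (3) and Poincaré's inequality give $|K-K_0|\lesssim\varepsilon L^{2+n/2}$, so $|R-I|\lesssim\varepsilon L^{-n/2}$. Consequently $\|\nabla z(0)\|_2+\|q(0)\|\lesssim\varepsilon$.

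Equations (1), (2) say that, for every field $\varphi$,

$$\big\langle R^T\dot v^*+(\dot\Omega+\Omega^2)(y+z)+2\Omega q+\dot q,\ \varphi\big\rangle+DU(y+z)[\varphi]+\mathcal B(\nu,\varphi)=\sum_ih_i\xi\cdot\varphi^i.\tag{10}$$

Taking $\varphi\in\mathcal U$, we obtain the error system

$$\dot z=q,\qquad\dot q+Bq+2\Pi\Omega q+g=f,\qquad g=G(z)-b.\tag{11}$$

The load $b\in\mathcal U$ and the remainder $f\in\mathcal U$ are defined by

$$\langle b,\varphi\rangle=\sum_ih_i\xi\cdot\varphi^i-\mathcal B(\Omega y,\varphi)-\langle\Omega^2y,\varphi\rangle,$$

$$\langle f,\varphi\rangle=-\langle(\dot\Omega+\Omega^2)z,\varphi\rangle-\mathcal B(\Omega z,\varphi).$$

**Theorem 2**: Under the assumptions of Theorem 1, the frame is defined for all $t\ge0$. With $\theta=2+\min\{t,L\}$,

$$\|\nabla z\|_3\lesssim\varepsilon,\qquad\|\nabla z\|_2+\|q\|\lesssim\varepsilon\sqrt{\ln\theta},\qquad[q]\lesssim\varepsilon\theta^{-1/3}.\tag{12}$$

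**Proof**: Consider the maximal time interval on which

$$\|\nabla z\|_3\le\delta,\qquad\|\nabla z\|_2+\|q\|\le\sqrt\varepsilon\,\ell.\tag{13}$$

We prove (12) on this interval. For small $\varepsilon_0$ this strictly improves (13), so the interval is $[0,\infty)$. We freely use (5), the inequality $L^{-1}\le\varepsilon$, and the fact that any fixed power of $\ell$ is $\lesssim$ any fixed positive power of $L$.

*Step 1: The rigid motion is slow.* Define

$$\bar v(t)=v^0+e^{-ht/M}\big(v^*(0)-v^0\big),\qquad X=\sum_ih_i(x^i-x^*).\tag{14}$$

By (13) and (A1), $|X|\lesssim hL$. A direct calculation gives

$$\frac d{dt}\Big(\tfrac12\|v-\bar v\|^2+U\Big)=-|v-\bar v|_B^2+(v^0-\bar v)\cdot\dot X.$$

After integration by parts, the time integral of the last term is at most $2\Delta\sup|X|\lesssim\varepsilon L$. Thus

$$M|v^*-\bar v|^2+\|\nu\|^2=\|v-\bar v\|^2\lesssim\varepsilon L.$$

Together with (9), this yields

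$$|\Omega|\lesssim\sqrt\varepsilon\,L^{-(n+1)/2},\qquad h|\xi|\lesssim\varepsilon,\qquad|\Omega y|_B+|\Omega z|_B\lesssim L^{n/2}|\Omega|\lesssim\sqrt{\varepsilon/L}\le\varepsilon.\tag{15}$$

*Step 2: The load is small and varies slowly.* Put $\mu=\varepsilon+|q|_B$ and $\Gamma=L^{2+n/2}\ge L^3$. Every matrix $Z$ satisfies $\|\Pi Zy\|_*\lesssim\Gamma|Z|$. Taking constant $\varphi$ in (10) gives

$$|\dot\xi+\Omega\xi|=|\dot v^*|\lesssim\mu L^{-2}.$$

Define the skew-symmetric matrix $\tau$, which is linear in $\xi$, by requiring $\langle\tau y,Sy\rangle=\sum h_i\xi\cdot Sy^i$ for all skew-symmetric $S$. Then $\Gamma|\tau|\lesssim h|\xi|$.

Now take $\varphi=Sy$ in (10), with $S=\dot\Omega-\tau$. Rotation invariance gives

$$DU(y+z)[Sy]=-DU(y+z)[Sz]=O(|S|\|\nabla z\|_2^2).$$

The term $\langle\Omega^2(y+z),Sy\rangle$ vanishes for $n=2$, because $\Omega^2$ is then a scalar. Dividing by $|S|L^{n/2}$, we find

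$$\Gamma|\dot\Omega-\tau|\lesssim L|\dot\Omega|\|z\|+(n-2)\Gamma|\Omega|^2+L|\Omega|\|q\|+L^{-n/2}\|\nabla z\|_2^2+|\nu|_B.$$

The first term on the right is $\lesssim\sqrt\varepsilon\,\ell L^{-1}\Gamma(|\tau|+|\dot\Omega-\tau|)$, and its second part can be absorbed. By (13) and (15),

$$\Gamma|\dot\Omega-\tau|\lesssim\varepsilon\ell L^{-1/2}+\sqrt{\varepsilon/L}+|q|_B,\qquad\Gamma\big(|\dot\Omega|+|\Omega|^2\big)\lesssim\mu.\tag{16}$$

The main part of $\dot b$ is the field $\beta\in\mathcal U$ defined by

$$\langle\beta,\varphi\rangle=-\sum_ih_i\Omega\xi\cdot\varphi^i-\langle(\tau\Omega+\Omega\tau)y,\varphi\rangle.$$

It is bilinear in $(\Omega,\xi)$, with $\|\beta\|_*\lesssim|\Omega|\,h|\xi|$. From the definitions,

$$\|\dot b-\beta\|_*\lesssim|\dot v^*|+L^{n/2}|\dot\Omega|+\Gamma|\Omega||\dot\Omega-\tau|,\qquad\|\dot\beta\|_*\lesssim|\dot\Omega|\,h|\xi|+|\Omega|\,h|\dot\xi|,$$

$$|\langle f,\varphi\rangle|\lesssim\Big(L^2\big(|\dot\Omega|+|\Omega|^2\big)+\ell|\Omega|\Big)\|\nabla z\|_2\,|\varphi|_B.$$

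Inserting (13), (15) and (16), we obtain

$$\|\beta\|_*\lesssim\varepsilon L^{-3/2},\qquad\|\dot\beta\|_*\lesssim\mu L^{-3},\qquad\|\dot b-\beta\|_*\lesssim\varepsilon\ell L^{-2}+L^{-3/2}|q|_B,\tag{17}$$

$$\|b\|_*\lesssim\varepsilon,\qquad\|\dot b\|_*\lesssim\mu L^{-3/2},\qquad|\langle f,\varphi\rangle|\lesssim\mu\ell L^{-1}|\varphi|_B.\tag{18}$$

*Step 3: The deformation energy is $O(\varepsilon^2\ln L)$ at all times.* Let $s(t)\in\mathcal K$ solve $G(s)=b(t)$, so that $A(s)\dot s=\dot b$. Put

$$\zeta=A(s)^{-1}\beta,\qquad p=q-\zeta.$$

Lemma 1 *iii)*, (17) and (18) give

$$\|\nabla s\|_2\lesssim\varepsilon\ell,\qquad\|\nabla\dot s\|_3\lesssim\mu L^{-3/2},\qquad\|\dot s-\zeta\|\lesssim\varepsilon\ell L^{-1}+L^{-1/2}|q|_B,$$

$$\|\nabla\zeta\|_3\lesssim\varepsilon L^{-3/2},\qquad\|\zeta\|\lesssim\varepsilon L^{-1/2},\qquad|\zeta|_B\lesssim\varepsilon\ell^2L^{-3/2}\lesssim\varepsilon L^{-1}.$$

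In particular $\mu\lesssim\varepsilon+|p|_B$. Differentiating $A(s)\zeta=\beta$ and using (6), we also get

$$\|\dot\zeta\|\lesssim L\big(\|\dot\beta\|_*+\|\nabla\dot s\|_3\|\nabla\zeta\|_3\big)\lesssim\mu L^{-2}.$$

Hence, with $f_1=f-\dot\zeta-B\zeta-2\Pi\Omega\zeta$,

$$\dot p+Bp+2\Pi\Omega p+g=f_1,\qquad|\langle f_1,\varphi\rangle|\lesssim\mu\ell L^{-1}|\varphi|_B.\tag{19}$$

Consider the relative energy

$$E=\tfrac12\|p\|^2+U(y+z)-U(y+s)-\langle b,z-s\rangle\simeq\|p\|^2+\|\nabla(z-s)\|_2^2.$$

Since $\langle\Omega p,p\rangle=0$, its derivative is

$$\dot E=-|p|_B^2+\langle f_1,p\rangle+\langle g,\zeta-\dot s\rangle+\langle g-A(s)(z-s),\dot s\rangle.$$

As $g=G(z)-G(s)$, Lemma 1 *i)* and *ii)* give $\|\nabla(z-s)\|_3\lesssim L^{2/3}\|g\|$. By (6), the last term of $\dot E$ is therefore

$$\lesssim\|\nabla(z-s)\|_3^2\|\nabla\dot s\|_3\lesssim\mu L^{-1/6}\|g\|^2\lesssim\sqrt\varepsilon\,\|g\|^2,$$

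where we used $\mu\lesssim\sqrt\varepsilon\,\ell$. Thus

$$\dot E\le-|p|_B^2+C\varepsilon\ell L^{-1}\big(|p|_B+\|g\|\big)+C\sqrt\varepsilon\big(|p|_B^2+\|g\|^2\big).$$

Next, $\dot g=A(z)q-\dot b$, and

$$\|Bp\|+\|\Omega p\|\lesssim|p|_B,\qquad|\langle p,\dot g\rangle|\lesssim\big(|q|_B+\ell\|\dot b\|_*\big)|p|_B.$$

So (19) yields

$$\frac d{dt}\langle p,g\rangle\le-\tfrac12\|g\|^2+C|p|_B^2+C\varepsilon^2\ell^2L^{-2}.\tag{20}$$

Fix a small constant $\kappa>0$, and then take $\varepsilon_0$ small. The function $F=E+\kappa\langle p,g\rangle$ satisfies $F\simeq E$ and

$$\dot F+c\big(|p|_B^2+\|g\|^2\big)\le C\varepsilon^2\ell^2L^{-2}.$$

We also have $F\lesssim L^2(|p|_B^2+\|g\|^2)$ and $F(0)\lesssim\varepsilon^2\ell^2$. It follows that $F\lesssim\varepsilon^2\ell^2$ at all times. Put

$$\mathcal D=|q|_B^2+\|g\|^2,\qquad I_t=[\max\{0,t-L\},\,t].$$

Integrating over $I_t$, we conclude that

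$$\|q(t)\|^2+\|\nabla z(t)\|_2^2+\int_{I_t}\mathcal D\lesssim\varepsilon^2\ell^2.\tag{21}$$

*Step 4: At early times, $\ln L$ can be replaced by $\ln\theta$.* Let $t\le L$, and set

$$F_0=\tfrac12\|q\|^2+U(y+z)-\langle b,z-z(0)\rangle+\kappa\langle q,g\rangle.$$

The first three terms have derivative $-|q|_B^2+\langle f,q\rangle-\langle\dot b,z-z(0)\rangle$. By (18) and (21),

$$|\langle\dot b,z-z(0)\rangle|\lesssim\mu L^{-3/2}\varepsilon\ell^2\lesssim\varepsilon\mu/L.$$

Inequality (20) also holds with $q$ in place of $p$, by the same calculation applied to (11). Therefore $\dot F_0+c\mathcal D\le C\varepsilon^2/L$, and $F_0(0)\lesssim\varepsilon^2$.

Let $m(t)$ be the maximum of $\|q\|+\|\nabla z\|_2$ on $[0,t]$. Since $\|z(t)-z(0)\|\le t\,m(t)$, inequality (4) with $\rho=\theta$ gives

$$|\langle b,z-z(0)\rangle|\lesssim\varepsilon\sqrt{\ln\theta}\;m(t).$$

Also $U(y+z)\simeq\|\nabla z\|_2^2$ and $\|g\|\lesssim\|\nabla z\|_2+\varepsilon$. For small $\kappa$ we obtain

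$$m(t)^2+\int_0^t\mathcal D\lesssim\varepsilon^2+\varepsilon\sqrt{\ln\theta}\;m(t).$$

Using this for $t\le L$ and (21) for $t\ge L$, we have at all times

$$\|q(t)\|^2+\|\nabla z(t)\|_2^2+\int_{I_t}\mathcal D\lesssim\varepsilon^2\ln\theta.\tag{22}$$

*Step 5: The accelerations decay.* Write $A=A(z)$, $a=-g-Bq$ and $\sigma=\varepsilon\ell^2/L$. Then

$$\dot q=a+f_2,\qquad\dot a=-Aq-Ba+f_3,$$

where $f_2=f-2\Pi\Omega q$ and $f_3=\dot b-Bf_2$. By (21), $\mu\lesssim\varepsilon\ell$. Hence (15) and (18) give $\|f_2\|\lesssim\sigma$ and $|\langle f_3,\varphi\rangle|\lesssim\sigma|\varphi|_B$. We compute

$$\frac d{dt}\,\tfrac12\big(\|a\|^2+\langle Aq,q\rangle\big)=-|a|_B^2+\langle f_3,a\rangle+\langle Aq,f_2\rangle+\tfrac12D^3U[q,q,q],$$

$$\frac d{dt}\langle a,Aq\rangle=-\|Aq\|^2+\langle f_3-Ba,Aq\rangle+\langle Aa,a+f_2\rangle+D^3U[q,q,a].$$

By (6) and Lemma 1 *ii)*,

$$|D^3U[q,q,q]|\lesssim\|\nabla q\|_2^2\,\|Aq\|,\qquad|D^3U[q,q,a]|\lesssim\|\nabla q\|_2^2\,|a|_B.$$

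For a small constant $\kappa'>0$, let

$$Y=\tfrac12\|a\|^2+\tfrac12\langle Aq,q\rangle+\kappa'\langle a,Aq\rangle.$$

Then $Y\simeq\|a\|^2+\|\nabla q\|_2^2\lesssim\mathcal D$, and

$$\dot Y\le-c\big(|a|_B^2+\|Aq\|^2\big)+C(Y+\sigma)\big(|a|_B+\|Aq\|\big)\le CY^2+C\sigma^2.\tag{23}$$

By (22), $\int_{I_t}Y\lesssim\varepsilon^2\ln\theta$. For $t\ge1$ there is therefore a time $t'\in I_t$ with $Y(t')\lesssim\varepsilon^2\theta^{-1}\ln\theta$, where $\theta=\theta(t)$. For $t\le1$ the same bound holds with $t'=0$, since $Y(0)\lesssim\varepsilon^2$. Gronwall's inequality applied to (23) gives, for small $\varepsilon_0$,

$$Y(t)\le\big(Y(t')+CL\sigma^2\big)\exp\Big(C\int_{I_t}Y\Big)\lesssim\varepsilon^2\,\theta^{-1+C\varepsilon^2}\ln^2\theta\lesssim\varepsilon^2\theta^{-3/4}.\tag{24}$$

*Step 6: The strain is small everywhere.* By (22), (24) and (4) with $\rho=\theta$, we have $[q]\lesssim\varepsilon\theta^{-1/3}$. Hence $\|Bq\|_*\lesssim\varepsilon$. Finally, we apply Lemma 1 *ii)* to $G(z)=(b-Bq)-a$ and obtain

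$$\|\nabla z\|_3\lesssim\varepsilon+\|a\|^{1/3}\|\nabla z\|_2^{2/3}\lesssim\varepsilon+\varepsilon\,\theta^{-1/8}(\ln\theta)^{1/3}\lesssim\varepsilon.$$

This proves (12). $\square$

**Proof of Theorem 1**: By (12) and (A1), $|z^i-z^j|\lesssim\varepsilon|y^{ij}|$ for all pairs. So the formation is $C\varepsilon$-intact.

Convergence now follows as in [1]. The function $J=\frac12\|v-v^0\|^2+U$ satisfies $\dot J=-|v-v^0|_B^2$, and the velocities and relative positions stay in a compact set. By LaSalle's invariance principle, every limit point has $v^i=v^0$ for all $i$ and $DU(x)=0$. At such a point $G(z)=0$, so $z=0$ by Lemma 1 *i)*. $\square$

**Remark 1**: The initial value of $J$ is about $M\Delta^2/2$. For fixed $\Delta$ it exceeds the depth of a bounded potential well by a factor of order $N$. Theorem 1 says that all this energy is dissipated without any link being strained by more than $C\varepsilon$.

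### 3.2 The Motion of the Center of Mass

The function $\bar v$ in (14) is the velocity of a single particle of mass $M$ under the feedback gain $h$. A large group follows it closely.

**Theorem 3**: Under the assumptions of Theorem 1, for all $t\ge0$,

$$\big|v^*(t)-v^0-e^{-ht/M}\big(v^*(0)-v^0\big)\big|\lesssim hL^{1-n},$$

$$\max_i|v^i(t)-\bar v(t)|\lesssim\sqrt\varepsilon\,\big(2+\min\{t,L\}\big)^{-1/3}.$$

**Proof**: Summing (2) over the agents gives $M\frac d{dt}(v^*-\bar v)=-h(v^*-\bar v)-\dot X$. Therefore

$$v^*(t)-\bar v(t)=-\frac1M\int_0^te^{-h(t-t')/M}\dot X(t')\,dt'.$$

After integration by parts, the right side has norm at most $2\sup|X|/M\lesssim hL^{1-n}$. For the second bound, use

$$|v^i-v^*|\lesssim L|\Omega|+\|q\|_\infty\lesssim\sqrt{\varepsilon/L}+\varepsilon\theta^{-1/3}.\qquad\square$$

**Remark 2**: For the law of [1], the exponent $h/M$ is the fraction of the total mass that is informed. It involves neither the weights, nor the potential, nor the location of the informed agents. For the flocks considered here, this gives the explicit estimate sought in [1, Remark 9], up to the stated error.

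### 3.3 Convergence Rate Analysis

For $0<\alpha<1$, let $T_\alpha$ be the least time after which $|v^i-v^0|\le\alpha\Delta$ for all $i$.

**Theorem 4**: Let the group start at $x=y$ with a common velocity, and let one agent be informed.

*i)* Fix $\alpha$, $\Delta>0$ and $0<h\le\Lambda$ with $h\Delta\le\varepsilon_0$. Under (2),

$$T_\alpha=(1+o(1))\,\frac Mh\ln\frac1\alpha\qquad\text{as }L\to\infty.$$

*ii)* Replace the last term of (2) by an arbitrary force on the informed agent. If the formation stays $\delta_0$-intact, then $T_\alpha\ge c(1-\alpha)\Delta N-1$.

**Proof**: By Theorem 3, $|v^i-v^0|=\Delta e^{-ht/M}+O(L^{-1/3})$ for $t\ge L$. Since $hL/M\to0$, this proves *i)*.

For *ii)*, let $\mathcal S$ be any set containing the informed agents, and let $\partial\mathcal S$ be the set of links joining it to the other agents. Let $P$ be the total momentum of the agents outside $\mathcal S$. The forces among those agents cancel. On a link $e\in\partial\mathcal S$ the potential force is bounded, and the alignment force has the bounded time integral $\pm w_e(x_e(t)-x_e(0))$. Hence, while the formation is $\delta_0$-intact,

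$$|P(t)-P(0)|\le C_0|\partial\mathcal S|(1+t).\tag{25}$$

For one agent $|\partial\mathcal S|\le12$, whereas $|P(T_\alpha)-P(0)|\ge(M-\Lambda)(1-\alpha)\Delta$. $\square$

## 4 Discussions on Various Control Laws

We now compare three ways of choosing the gains and the informed agents.

1) *One agent with the gain $h_i=m_i$ of [1].* Theorem 1 covers every velocity change $\Delta\le\varepsilon_0/\Lambda$, however large the group is.

2) *One agent with a reduced gain.* Every velocity change, however large, is covered by taking $h=\min\{\Lambda,\varepsilon_0/\Delta\}$. To choose this gain, the agent needs to know neither $N$ nor its own place in the formation.

3) *A stronger pull, or more informed agents.* One might hope to accelerate the group in either way. The next theorem shows that both can fail. Here $h$ need not be bounded by $\Lambda$.

**Theorem 5**: Let the group start at $x=y$ with a common velocity. Let $\mathcal S$ be the set of informed agents, and suppose that $h\Delta\ge4C_0|\partial\mathcal S|>0$, with $C_0$ as in (25). There is a time $T_*$, depending on $|\mathcal S|,h,\Delta$ but not on $L$, with the following property. If $L\ge T_*$, the formation does not remain $\delta_0$-intact on $[0,T_*]$.

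**Proof**: By Galilean invariance, we may assume that $v(0)=0$. Put $d=x-y$. In this proof, $C'$ denotes constants that may also depend on $|\mathcal S|,h,\Delta$. Suppose that the formation is $\delta_0$-intact on $[0,t]$, where $2\le t\le L$. Since

$$\frac d{dt}\Big(\tfrac12\|v\|^2+U\Big)\le\sum_ih_i(v^0-v^i)\cdot v^i\le\tfrac14h\Delta^2,$$

we have $\|v\|^2+U\le C't$ and $\|d\|\le C't^{3/2}$.

By (A4) and Poincaré's inequality, there is an affine field $\psi$ with

$$\|\nabla(d-\psi)\|_2+L^{-1}\|d-\psi\|\le C'\sqrt t.$$

By (A2) and $t\le L$, we get $\|\nabla\psi\|_2\lesssim L^{-1}\|\psi\|\le C'\sqrt t$. Thus $\|\nabla d\|_2\le C'\sqrt t$. Inequality (4) with $\rho=t$ then gives $\|d\|_\infty\le C'\sqrt{t\ln t}$.

On the other hand, the balance of total momentum reads

$$hv^0t=\sum_ih_id^i(t)+\sum_{i\in\mathcal S}m_iv^i(t)+P(t).$$

By (25) and the hypothesis, $|P(t)|\le h\Delta t/2$. Hence $h\Delta t/2\le C'\sqrt{t\ln t}$. This is false at a sufficiently large time $t=T_*$ that does not depend on $L$. $\square$

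For one informed agent, a pull of at most $\varepsilon_0$ is thus safe in all large groups, and a pull of at least $48C_0$ is not.

**Corollary 1**: Use the gains $h_i=m_i$ of [1] for the informed agents, and fix $0<\Delta\le\varepsilon_0/\Lambda$. Let the group start at $x=y$ with a common velocity. For all sufficiently large $L$, there is a set $\mathcal S$ of at most $C\Delta^{-n}$ agents such that:

*i)* if any single member of $\mathcal S$ is informed, the formation stays $\delta_0$-intact and all velocities converge to $v^0$;

*ii)* if all members of $\mathcal S$ are informed, the formation does not stay $\delta_0$-intact.

**Proof**: Let $\mathcal S$ consist of the agents in a ball of radius $\rho$ contained in the formation. If all of them are informed, then $h\simeq\rho^n$ and $|\partial\mathcal S|\lesssim\rho^{n-1}$. So Theorem 5 applies with $\rho=C/\Delta$. Statement *i)* is Theorem 1. $\square$

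**Remark 3**: Theorem 5 asserts that the distortion exceeds a fixed tolerance. It does not describe the later motion, and in particular does not assert that the group splits permanently.

## 5 Conclusions

For large triangular and face-centered cubic formations of fixed shape, one informed agent with a small, size-independent pull leads the whole group to the desired velocity. Bounded forces of finite range suffice, and connectivity is proved rather than assumed. The group accelerates almost as a single particle of mass $M$, in a time of optimal order in $N$. Informing a compact cluster of agents instead can distort the formation.

The proof relies on the lattice structure, on a common potential, and on an initial perturbation that is small in total rather than per agent. Disordered initial states, slender formations, and a positive density of well-separated informed agents are not covered.

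## Appendix: Lattice Preliminaries

Both tilings are cut out by families of equally spaced parallel lines or planes, so $L\overline D$ is again a union of cells. Divide each octahedron into four tetrahedra along a diagonal of fixed direction, and let $\tilde\varphi$ be the piecewise affine interpolant of a field $\varphi$. Interpolation commutes with lattice translations.

Since $D$ is Lipschitz, any two points of $L\overline D$ are joined inside it by a path whose length is at most $C$ times their distance. Comparing norms cell by cell, and using such paths for links that cross a reentrant corner, we get

$$\|\tilde\varphi\|_{L^2}\simeq\|\varphi\|,\qquad\|\nabla\tilde\varphi\|_{L^p}\simeq\|\nabla\varphi\|_p\quad(p=2,3,\infty),$$

and

$$|\varphi^i-\varphi^j|\lesssim\|\nabla\varphi\|_\infty|y^{ij}|\quad\text{for all }i,j.\tag{A1}$$

Affine fields $\psi=a+Zy$ satisfy

$$\|\psi\|^2\simeq L^n|a|^2+L^{n+2}|Z|^2,\qquad\|\nabla\psi\|_2\lesssim L^{-1}\|\psi\|.\tag{A2}$$

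*Poincaré and Korn inequalities.* Poincaré's inequality on $D$, rescaled, gives $\|\varphi\|\lesssim L\|\nabla\varphi\|_2$ whenever $\sum m_i\varphi^i=0$.

Korn's inequality [17] states that, on a bounded Lipschitz domain, the $H^1$ distance from a vector field to the infinitesimal rigid motions is bounded by a constant times the $L^2$ norm of its symmetric gradient. The triangle, the tetrahedron and the octahedron are infinitesimally rigid frameworks, so $\|\operatorname{sym}\nabla\tilde\varphi\|_{L^2}^2\lesssim Q(\varphi)$, where $Q(\varphi)=V''(1)\sum_e(y_e\cdot\varphi_e)^2$. Hence some rigid field $\psi$ satisfies

$$\|\nabla(\varphi-\psi)\|_2^2+L^{-2}\|\varphi-\psi\|^2\lesssim Q(\varphi).$$

If $\varphi\in\mathcal U$, then $\|\psi\|\le\|\varphi-\psi\|$. With (A2), this gives

$$\|\nabla\varphi\|_2^2\lesssim Q(\varphi)+L^{-2}\|\varphi\|^2\ \text{ for all }\varphi,\qquad\|\nabla\varphi\|_2^2\lesssim Q(\varphi)\ \text{ for }\varphi\in\mathcal U.\tag{A3}$$

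*Pointwise bounds.* For $2\le\rho\le2L$, each point $p\in L\overline D$ is the vertex of a cone $\mathcal C\subset L\overline D$ of fixed opening and height $\simeq\rho$. Integration along rays [18, Chapter 4] gives

$$|\tilde\varphi(p)|\lesssim\int_{\mathcal C}\frac{|\nabla\tilde\varphi(p')|}{|p-p'|^{n-1}}\,dp'+\rho^{-n}\int_{\mathcal C}|\tilde\varphi|.$$

The region $|p-p'|\le1$ contributes at most $C\|\nabla\varphi\|_\infty$ to the first integral. On the rest of the cone, the kernel has $L^2$ norm $\lesssim\sqrt{\ln\rho}$ and $L^{3/2}$ norm $\lesssim\rho^{1/3}$. Hölder's inequality gives (4). Taking $\rho=L$ and using Poincaré's inequality and $h\le\Lambda$, we get (5).

*Geometric rigidity.* Friesecke, James and Müller [19] proved that, on a bounded Lipschitz domain, every $H^1$ map $\Phi$ admits a rotation $R$ with

$$\|\nabla\Phi-R\|_{L^2}\le C\|\operatorname{dist}(\nabla\Phi,SO(n))\|_{L^2}.$$

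The constant is invariant under dilation of the domain.

Suppose that $x$ is reached from $y$ by a continuous motion through $\delta_0$-intact configurations, with $\delta_0$ small. Then each cell remains close to a translated and rotated copy of itself. By infinitesimal rigidity, $\operatorname{dist}^2(\nabla\tilde x,SO(n))\lesssim\sum(|x_e|-1)^2$ on each cell, where the sum runs over the edges of that cell. Since $(r-1)^2\lesssim V(r)$ near $1$, we conclude that

$$\min_{R\in SO(n)}\|\nabla(x-Ry)\|_2^2\lesssim U(x).\tag{A4}$$
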